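\documentclass{article}
\usepackage{times,fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\title{A Short Consistency Proof for Learning by Directed Acyclic Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the Graph Reduce algorithm of Wang, Trapeznikov and Saligrama, which learns to acquire sensors adaptively by training a filter tree at each node of a directed acyclic graph (DAG). Their main theorem states that, with an appropriately regularized calibrated convex loss, the learned system converges to the Bayes cost. We derive it from a single inequality comparing two policies at a binary node. The proof needs no Bayes policy, no pointwise convergence, and no theorem on filter trees or surrogate risks. Its only statistical input is the Vapnik--Chervonenkis bound. It covers every calibrated convex loss and every distribution, with one sample reused at all nodes. The original statement leaves the regularization unspecified. We give an explicit one, and show by example that a regularization suited to ordinary classification can fail.
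\end{abstract}

\section{Introduction}
When measurements are expensive, a classifier should buy only those it needs for the example at hand. Wang, Trapeznikov and Saligrama \cite{wts} model such a system as a DAG whose nodes are sets of acquired sensors. Their Graph Reduce algorithm trains the nodes backward from the sink. At each node it runs a filter tree, whose binary classifiers minimize a calibrated convex loss that is ``appropriately regularized.'' Their Theorem 2.2 asserts that this procedure is universally consistent.

The argument in \cite{wts} follows the learned decisions toward the pointwise Bayes decisions. It rests on the regret bound for filter trees \cite{blr}, the theory of calibrated surrogate risks \cite{bjm}, and the consistency of regularized classifiers \cite{steinwart}. It also takes for granted that the learner remains consistent on the costs handed to it by later nodes, although these costs depend on the training sample and change with its size.

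We give a direct proof. First, we substitute the filter trees into the DAG, so that the two nested recursions become one. We then compare the learned policy with an arbitrary fixed policy. One elementary inequality proves the theorem for every learner that has the property assumed in \cite{wts}.

Next, we remove that assumption. If scores are constrained to be small, every calibrated convex loss is linear to first order, and the same inequality applies after a uniform law of large numbers. This proves the theorem unconditionally for an explicit, distribution-free regularization. Section~\ref{sec:example}, which the proof does not use, shows that the theorem is false if ``appropriately regularized'' means only that the learner is consistent for ordinary classification.

\medskip\noindent
{\bf Related Work:} The leaf-to-root induction is that of \cite{wts}. Our step of switching policies on an event is an integrated form of their observation that a Bayes rule stays optimal on a subset of the examples. Beygelzimer et al.~\cite{blr} analyze the filter tree by a similar induction, conditionally on the example. Comparing a backward-trained policy with a fixed reference policy is the method of Bagnell et al.~\cite{psdp}; see also Langford and Zadrozny \cite{lz}. Counting decision patterns in order to reuse one sample for all policies goes back to Kearns et al.~\cite{kmn}.

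Our treatment of the loss is closest to van Rooyen et al.~\cite{unhinged}. For a single classifier, they show that strong regularization makes a smooth convex potential act as the linear loss, and that linear regret over bounded scores controls classification regret (compare Zhang's bound for the hinge loss \cite{zhang}). We use both ideas and prove the forms we need. Our contribution is to combine them with the policy comparison: linearity lets one fixed competitor serve for all $n$, even if the importance weights never converge.

More broadly, Lazaric et al.~\cite{lgm} meet a moving target in classification-based policy iteration, and handle it by measuring how well a policy class approximates its own greedy policies. Zhao et al.~\cite{bowl} analyze backward weighted classification for treatment regimes. Recently, Zhou et al.~\cite{costq} studied sequential testing by cross-fitted regression, and Liu et al.~\cite{liu} studied Bayes-consistent losses for routing in cascades. These works concern other algorithms.

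\section{Consistent Sensor Acquisition by DAG}
We begin with an illustration. Suppose a state offers three actions: stop, acquire sensor 1, or acquire sensor 2. A filter tree for this state may first decide whether to stop and then decide which sensor to acquire. It trains the second decision first, and uses the outcome to price the option of not stopping. Graph Reduce does exactly the same between states. It is therefore enough to study graphs in which every decision is binary.

\subsection{Problem Formulation}
Let $z=(x,y)$ have distribution $\cD$, where $x\in\cX$ consists of $M$ sensor measurements and $y$ is a label. In \cite{wts}, the states of a finite DAG are sensor subsets. An edge to a larger subset costs the price of the added sensors. The edge from a subset $s$ to the sink costs $\one_{f_s(x)\ne y}$, where $f_s$ is a given classifier.

Replace each state by its filter tree, a fixed binary tree whose leaves are the outgoing edges of the state. Edges inside the tree cost nothing, and a state with only one action receives two copies of its edge. We obtain a DAG with a sink and $m$ decision nodes. Each decision node $v$ has children $v^+,v^-$ and bounded measurable edge costs $C_v^+(z),C_v^-(z)$.

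The information available at $v$ is a $\sigma$-field $\cF_v$ of measurable subsets of $\cX$. We assume only that it does not decrease along edges. This covers the formal model of \cite{wts}, in which every decision may depend on all of $x$. It also covers the operational model, in which a decision sees only the sensors acquired so far.

A \emph{score} at $v$ is an $\cF_v$-measurable function $u:\cX\to[-1,1]$, and a \emph{rule} is a score with values $\pm1$. We set $\sgn 0=1$. A \emph{policy} $\pi$ assigns a rule $\pi_v$ to each decision node. Let $R_v^\pi(z)$ be the cost of the path from $v$ to the sink under $\pi$, and let
\begin{equation}\label{eq:D}
D_v^\pi=\bigl(C_v^-+R_{v^-}^\pi\bigr)-\bigl(C_v^++R_{v^+}^\pi\bigr)
\end{equation}
be the saving from choosing $+$ at $v$. It depends only on the rules below $v$, and $|D_v^\pi|\le B$ for a constant $B$.

We write $Pf$ for the mean of $f$ under $\cD$ and $P_nf$ for its average over an i.i.d.\ sample $z_1,\dots,z_n$. If $f$ was learned, $P$ holds the sample fixed. The \emph{excess cost} at $v$ is
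\[
e_v(\pi)=PR_v^\pi-\inf_\sigma PR_v^\sigma\ \ge 0,
\]
where $\sigma$ ranges over all policies. The expected loss of the system is $\cL_\cD(\pi)=PR_{\rm root}^\pi$, and the \emph{Bayes cost} is $\cL_\cD=\inf_\sigma\cL_\cD(\sigma)$. In the formal model of \cite{wts}, this is their infimum over all measurable maps from examples to states: a policy realizes any such map by following a fixed path to the selected state and stopping there.

\subsection{Learning Policies in a Binary DAG}
The following lemma bounds the excess cost at a node in terms of the excess costs at its children and a quantity that is linear in the node's score.

\begin{lem}\label{lem:compare}
Let $\pi,\sigma$ be policies, and let $u$ be a score at $v$ with $\pi_v=\sgn u$. Then
\[
e_v(\pi)\le 2\bigl(e_v(\sigma)+e_{v^+}(\pi)+e_{v^-}(\pi)\bigr)+P\bigl[D_v^\pi(\sigma_v-u)\bigr].
\]
\end{lem}
\begin{proof}
For a score $w$ at $v$, put $J(w)=e_v(\pi)+\frac12P[D_v^\pi(\pi_v-w)]$. If $w$ is a rule, $J(w)$ is the excess cost of using $w$ at $v$ and following $\pi$ afterward, so $J(w)\ge0$. Every score is an average of rules, $w=\frac12\int_{-1}^1\sgn(w-t)\,dt$, so $J\ge0$ on all scores. Since $\pi_v=\sgn u$, the function $2u-\pi_v$ is a score. Hence
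\[
0\le J(2u-\pi_v)=2J(\sigma_v)-e_v(\pi)+P\bigl[D_v^\pi(\sigma_v-u)\bigr].
\]
It remains to bound
\[
J(\sigma_v)=e_v(\sigma)+\sum_{\pm}P\bigl[\one_{\sigma_v=\pm1}\,(R_{v^\pm}^\pi-R_{v^\pm}^\sigma)\bigr].
\]
Starting at $v^\pm$, follow $\sigma$ on the event $\{\sigma_v=\pm1\}$ and $\pi$ elsewhere. This is a valid policy, because the event is visible at every node below $v$. The corresponding summand is its improvement over $\pi$, and is therefore at most $e_{v^\pm}(\pi)$.
\end{proof}

Graph Reduce prices an action by its edge cost plus the cost of following the rules already learned. A filter tree node compares the actions chosen by its two subtrees. It takes the cheaper one as the label and the absolute cost difference as the importance weight \cite[Algorithm 2]{blr}. This difference is \eqref{eq:D}, so the algorithm of \cite{wts} is Alg.~\ref{alg:gr}.

\begin{algorithm}[h]
\caption{Graph Reduce with the filter trees expanded}\label{alg:gr}
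\begin{algorithmic}
\STATE {\bf Input:} sample $z_1,\dots,z_n$, binary DAG, importance-weighted binary learner
\FOR{each decision node $v$, children before parents}
\STATE Compute $D_v^n:=D_v^{\pi^n}$ from the rules already learned below $v$.
\STATE Train $\pi_v^n$ on all the $x_i$, with labels $\sgn D_v^n(z_i)$ and weights $|D_v^n(z_i)|$.
\ENDFOR
\STATE {\bf Output:} policy $\pi^n$
\end{algorithmic}
\end{algorithm}

A rule $g$ at $v$ has weighted error $\frac12P[\,|D_v^n|-D_v^ng\,]$. The \emph{regret} of the binary learner at $v$ is thus
\[
\rho_v^n=\tfrac12\sup_{\text{rules }g}P\bigl[D_v^n(g-\pi_v^n)\bigr].
\]

We now specify a regularized learner. Let $\phi:\mathbb R\to\mathbb R$ be any calibrated convex loss, such as the logistic loss. We use only that $\phi'(0)$ exists and is negative \cite{bjm}.\footnote{Calibration means that, for each $\eta\in(\frac12,1]$, restricting to $t\le0$ raises the infimum of $\eta\phi(t)+(1-\eta)\phi(-t)$. By convexity, this function has negative right derivative at $0$, that is, $\eta\phi'_+(0)<(1-\eta)\phi'_-(0)$. Letting $\eta\downarrow\frac12$ gives differentiability, and $\eta=1$ gives the sign.} Choose radii $r_n>0$ and compact convex sets $U_{v,n}$ of scores at $v$ such that:
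\begin{itemize}
\item[(R1)] $r_n\to0$;
\item[(R2)] $U_{v,n}$ lies in a vector space of dimension at most $d_n=o(n/\log n)$;
\item[(R3)] $\inf_{u\in U_{v,n}}P|g-u|\to0$ for every distribution and every rule $g$ at $v$.
\end{itemize}
The learner minimizes the weighted $\phi$-risk over $r_nU_{v,n}$ and returns the sign:
\begin{equation}\label{eq:learn}
u_v^n\in\argmin_{u\in U_{v,n}}P_n\Bigl[\,|D_v^n|\;\phi\bigl(r_nu\,\sgn D_v^n\bigr)\Bigr],
\qquad \pi_v^n=\sgn u_v^n .
\end{equation}

Such sets are easy to find. If $\cX\subseteq\mathbb R^p$, map each coordinate into $[0,1]$ by a fixed strictly increasing function. Take the polynomials of degree at most $k_n$ in each coordinate visible at $v$ whose coefficients in the Bernstein basis lie in $[-1,1]$. Let $k_n\to\infty$ with $(k_n+1)^p=o(n/\log n)$. Condition (R3) holds because every rule is an $L^1$ limit of continuous $[-1,1]$-valued functions on the cube, and each of these is the uniform limit of its Bernstein polynomials. For a general countably generated $\cF_v$, one can take step functions on slowly refining finite partitions that generate $\cF_v$.

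\subsection{Analysis}
We can now state the consistency theorem of \cite{wts}.

\begin{thm}\label{thm:main}
For every distribution $\cD$, the policy learned by Alg.~\ref{alg:gr} satisfies
\[
\lim_{n\to\infty}\cL_\cD(\pi^n)=\cL_\cD\qquad\text{almost surely}
\]
in each of the following cases:
\begin{itemize}
\item[(a)] the binary learner is arbitrary, and its regret $\rho_v^n$ tends to zero almost surely at each node;
\item[(b)] the binary learner is \eqref{eq:learn}, with any calibrated convex loss and any regularization satisfying (R1)--(R3).
\end{itemize}
\end{thm}

Case (a) takes ``appropriately regularized'' to mean what the proof in \cite{wts} requires, namely that the learner is consistent on the problems it is actually given. Since $\rho_v^n\le e_v(\pi^n)$, it includes every learner for which the excess costs vanish at all nodes. Case (b) has no such hypothesis. In both cases the idea is that a node only has to compete with one fixed rule at a time.

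For (b) we use two textbook facts \cite[Chapters 12 and 13]{dgl}.\footnote{Minimizers in \eqref{eq:learn} are chosen measurably. Our classes are jointly measurable families with finite-dimensional parameters, so they meet the usual measurability conditions.}
\begin{itemize}
\item[(V1)] As $h$ ranges over a vector space of functions of dimension $d$, the sets $\{h\ge0\}$ cut out at most $(n+1)^d$ subsets of any $n$ points.
\item[(V2)] If a class of events cuts out at most $N$ subsets of any $n$ points, then for every $\epsilon>0$,
$\Pr\{\sup_A|P_n(A)-P(A)|>\epsilon\}\le 8Ne^{-n\epsilon^2/32}$.
\end{itemize}

\begin{proof}
({\it Theorem \ref{thm:main}}) There are two steps. In case (a), put $u_v^n=\pi_v^n$. We first show that, for each node $v$ and each fixed rule $g$ at $v$,
\begin{equation}\label{eq:compete}
\limsup_{n\to\infty}P\bigl[D_v^n(g-u_v^n)\bigr]\le0\qquad\text{almost surely.}
\end{equation}
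In case (a) this is immediate. In case (b), use (R3) to choose $g_n\in U_{v,n}$ with $P|g-g_n|\to0$. By (R1),
\[
|D|\,\phi(r_nu\,\sgn D)=|D|\,\phi(0)+r_n\phi'(0)\,Du+o(r_n)
\]
uniformly over $|D|\le B$ and $|u|\le1$. Comparing $u_v^n$ with $g_n$ in \eqref{eq:learn} and dividing by $r_n|\phi'(0)|$ gives
\begin{equation}\label{eq:emp}
P_n\bigl[D_v^n(g_n-u_v^n)\bigr]\le o(1).
\end{equation}
To pass from $P_n$ to $P$, consider the events $\{D_v^\pi u\ge t\}$, where $t\in\mathbb R$, $u\in U_{v,n}$, and the rule of $\pi$ at each node $v'$ is the sign of a member of $U_{v',n}$. On any $n$ points, these policies have at most $(n+1)^{md_n}$ patterns of decisions, by (V1). A pattern fixes $D_v^\pi$ on those points, and $D_v^\pi u-t$ then lies in a space of dimension at most $d_n+1$. So the events cut out at most $(n+1)^{(m+1)d_n+1}$ subsets, which is $e^{o(n)}$ by (R2). By (V2) and the Borel--Cantelli lemma, $P_n-P$ tends to zero uniformly over these events, almost surely. Integrating over $t\in[-B,B]$ gives
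\[
\sup_{\pi,u}\bigl|(P_n-P)[D_v^\pi u]\bigr|\to0\qquad\text{almost surely.}
\]
We may therefore replace $P_n$ by $P$ in \eqref{eq:emp}. Replacing $g_n$ by $g$ then adds at most $B\,P|g-g_n|\to0$, which proves \eqref{eq:compete}.

Next, we show by induction from the sink that $e_v(\pi^n)\to0$ almost surely. At the sink the excess cost is zero. If the claim holds at $v^+$ and $v^-$, then for each fixed policy $\sigma$, Lemma~\ref{lem:compare} and \eqref{eq:compete} with $g=\sigma_v$ give
\[
\limsup_{n\to\infty}e_v(\pi^n)\le2e_v(\sigma)\qquad\text{almost surely.}
\]
Letting $\sigma$ run through a sequence with $e_v(\sigma)\to0$ proves the claim at $v$. At the root, the claim is the theorem.
\end{proof}

Case (a) also holds with convergence in probability in both hypothesis and conclusion. Indeed, taking $u=\pi_v^n$ and the infimum over $\sigma$ in Lemma~\ref{lem:compare} gives $e_v(\pi^n)\le2\bigl(e_{v^+}(\pi^n)+e_{v^-}(\pi^n)+\rho_v^n\bigr)$.

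\medskip\noindent
{\bf Computational Efficiency:} The regularization preserves the structure of the algorithm. A system with $K$ states and $M$ sensors, acquired one at a time, is trained by $O(KM)$ convex programs on a single sample. With the logistic loss and the polynomial sets above, each program is a weighted logistic regression with coefficients restricted to $[-r_n,r_n]$.

\subsection{Generalization to Other Costs}
The proof used no property of the edge costs except boundedness, so it applies to the example-dependent costs in \cite[Section 2.4]{wts}. In fact integrability suffices, which allows for regression losses. In that case $|D_v^\pi|\le B(z)$ for an integrable function $B$, and Lemma~\ref{lem:compare} is unchanged. In the proof of \eqref{eq:compete}, the averaged Taylor remainder is $o(r_n)P_nB=o(r_n)$ almost surely, and $P[B|g-g_n|]\to0$ by dominated convergence. The uniform law applies to $D_v^\pi\one_{B\le T}$ for each integer $T$. The remaining error is at most $(P_n+P)[B\one_{B>T}]$, whose almost sure limit tends to zero as $T\to\infty$.

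\section{The Role of Regularization}\label{sec:example}
One might hope that any regularization which makes a single classifier consistent would also serve in Alg.~\ref{alg:gr}. We show that this stronger reading is false. When two later actions tie, the learned choice between them can oscillate indefinitely. This does not affect the mean cost-to-go, but it does affect the importance weights upstream.

Consider the calibrated convex loss $\phi(t)=(1-t)^2$. Minimize its weighted empirical risk over all functions that are affine on each of $k_n$ equal subintervals of $[0,1]$, where $k_n\to\infty$ and $k_n=o(n/\log n)$. Without weights, this is a standard least squares method \cite[Chapters 10 and 11]{gkkw}, and its sign is a universally consistent classifier.

\begin{thm}
With this binary learner, Alg.~\ref{alg:gr} is not universally consistent in the formal model of \cite{wts}, even on the complete DAG for two sensors of equal cost.
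\end{thm}
\begin{proof}
Let both sensors cost $c=1/10$ and report the same number $x$, uniform on $[0,1]$. Let $y\in\{\pm1\}$ be independent of $x$, with mean $-c$. Let the classifier using both sensors always predict $-1$, and let the others always predict $+1$. Relative to stopping at once, stopping after one sensor costs $c$, and stopping after two costs $2c+y$, which also has mean $c$. Hence the excess cost of a policy is $c$ times the probability that it acquires a sensor.

Training separates over the subintervals. Condition on one of them containing $N$ sample points, rescale it to $t\in[-1,1]$, and put $\psi=(1,t)^T$. Let $+$ stand for stopping. The fitted function $\beta^T\psi$ at a node solves
\begin{equation}\label{eq:normal}
P_N\bigl[\,|D|\,\psi\psi^T\bigr]\,\beta=P_N[D\psi].
\end{equation}
The two one-sensor states both have $D=c+y$, so they learn the same rule. This $D$ has mean zero and is independent of $t$. By the central limit theorem, $\sqrt N\beta$ tends in law to a nondegenerate Gaussian. So for each $\delta>0$, with probability bounded away from zero for large $N$, these states continue exactly when $t>\theta$, for some $|\theta|<\delta$.

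At the root, use the filter tree that pairs the two acquisitions. Their costs are identical, so the decision whether to stop has $D=c+(c+y)\one_{t>\theta}$. For fixed $\theta$, the conditional mean of $D$ given $t$ is $c$. The conditional mean of $|D|$ is $c$ for $t\le\theta$ and $1-2c^2$ for $t>\theta$. At $\theta=0$, the population version of \eqref{eq:normal} is therefore
\[
\begin{pmatrix}0.54&0.22\\0.22&0.18\end{pmatrix}\beta=\begin{pmatrix}0.1\\0\end{pmatrix}.
\]
The resulting fit is a positive multiple of $1-\frac{11}{9}t$, which is strictly negative on $[0.9,1]$. The population system is continuous in $\theta$, and the empirical system converges to it uniformly in $\theta$ by the uniform law of large numbers for thresholds. Fixing a small $\delta$, we obtain $q>0$ such that, for all large $N$, the root acquires a sensor throughout $[0.9,1]$ with probability at least $q$.

This region is one twentieth of the subinterval. Since $N$ is binomial with mean $n/k_n\to\infty$, averaging over the subintervals gives
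\[
\liminf_{n\to\infty}\mathbb E\bigl[\cL_\cD(\pi^n)-\cL_\cD\bigr]\ge cq/20>0.
\]
The excess cost is bounded, so it does not tend to zero even in probability.
\end{proof}

Some condition beyond ordinary consistency is thus needed in any proof of the theorem. We make no unconditional claim for regularizers outside (R1)--(R3), such as a vanishing kernel penalty. They are covered by Theorem~\ref{thm:main}(a) whenever their regrets vanish.

\end{document}
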